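# Conditions for dimension-free preconditioning of noisy weighted nearest correlation matrix problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nearest correlation matrix problem of order $n$ with entrywise weights in $[0,1]$, when the data contain Gaussian noise of constant spectral norm. We show that the curvature of the semidefinite cone can compensate for small and zero weights, and obtain conditioning bounds that do not depend on $n$, the barrier parameter, or the smallest weight.

Our first theorem allows any signal of bounded spectral norm and any weight matrix with at most $d$ small entries per row. For fixed $\delta>0$, with high probability, the bounds hold at every optimal or central pair of bounded spectral norm whose dual slack has numerical rank at least $2d+\delta n$. The factor 2 is optimal.

Our second theorem assumes nothing about the solution. It covers signals with bounded spectrum and uniformly random eigenvectors, provided the negative part of the data has Frobenius norm of order $\sqrt n$. The weights may be drawn independently from any law on $(0,1]$, and a small constant fraction of each row may be set to zero.

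Under either set of hypotheses, two of Toh's preconditioners give spectra bounded away from zero and infinity. When the hypotheses hold at the optimum, a projected splitting method reaches relative accuracy $\epsilon$ with $O(\log(1/\epsilon))$ eigenvalue decompositions.

## 1 Introduction

This paper concerns the weighted nearest correlation matrix problem

$$\min_X\Big\{\tfrac12\sum_{i,j}U_{ij}(X_{ij}-K_{ij})^2\ :\ \mathrm{diag}(X)=e,\ X\succeq0\Big\}.\tag{1}$$

Here $K$ and $U$ belong to the space $\mathcal S^n$ of symmetric matrices, $e$ is the all-ones vector, and the weights are scaled to lie in $[0,1]$. The diagonals of $K$ and $U$ do not affect the solution, so we set $K_{ii}=U_{ii}=1$. Problem (1) is a convex quadratic semidefinite program (QSDP) with $\mathcal Q(X)=U\circ X$ and $\mathcal A(X)=\mathrm{diag}(X)$.

Our notation is as follows. The symbols $\bullet$ and $\circ$ stand for the trace inner product and the Hadamard product. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and put $\|A\|_U^2=\sum U_{ij}A_{ij}^2$. The matrix $\mathrm{off}(A)$ is $A$ with its diagonal set to zero, and $A_N$ is the principal submatrix indexed by $N$. The space of vectors supported on $N$ is $\mathbf R^N$. We write $A=A_+-A_-$ for the spectral splitting into positive and negative parts. The small weights in row $i$ are indexed by

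$$N_i(t)=\{j:U_{ij}<t\},\qquad 0<t\le1 .$$

For $X\succeq0$, let $\bar X$ be obtained by replacing each eigenvalue $x$ by $\min(x,1)$, and let $\mu(X)=\min_i\bar X_{ii}$. Every correlation matrix satisfies $\mu(X)\ge1/\|X\|$.

For $\nu\ge0$, we call $(X,S)$ a *$\nu$-pair* if

$$\mathrm{diag}(X)=e,\qquad \mathrm{off}(S)=U\circ(X-K),\qquad XS=\nu I,\qquad X,S\succeq0.\tag{2}$$

The feasible set of (1) is compact and contains $I$, so such pairs exist. The $0$-pairs are the optimal primal-dual pairs. For $\nu>0$ the pair is unique and lies on the central path.

Weights of rank one are well understood, because projection onto the cone then has a spectral formula; see Higham [5], Qi and Sun [13], and Toh, Tütüncü and Todd [21]. For general weights, Toh [20] proposed an interior-point method that solves a dense Newton equation of dimension $\Theta(n^2)$ by preconditioned Krylov iterations. He proved asymptotic bounds on the preconditioned spectra under strict complementarity and further regularity assumptions. Their constants depend on the instance.

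His experiments suggest that more is true. On his test sets E1–E4, $n$ ranges from 100 to 1600 and the condition number of $\mathcal Q$ reaches several thousand. Yet his block diagonal preconditioner averages fewer than 35 steps per equation.

Later methods for (1) use augmented Lagrangians [14, 9, 19] or proximal gradients [6]. Local linear convergence of splitting methods is known under error bounds or, for linear SDP, strict complementarity [3, 7]. The role of the curvature of the cone in second-order conditions was identified by Shapiro [16] and Sun [18]. These results do not bound the relevant constants uniformly in $n$, and bounds from strong convexity deteriorate with the smallest weight. General high-accuracy SDP bounds with $\Theta(n^2)$ constraints are of order $n^{4.5}$ [17].

Smoothed analysis of condition numbers is developed for linear programming in [2]; see [23] for recent work on the typical complexity of SDP. Hansen [4] studies the unweighted version of (1) with random data. We know of no earlier bound for (1) that is uniform in both the dimension and the smallest weight.

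We work with the following noise model.

**Assumption A1.** $K=B+\sigma G$, where $B\in\mathcal S^n$ has unit diagonal. The matrix $G\in\mathcal S^n$ is independent of $B$, has zero diagonal, and has independent $N(0,1/n)$ entries above the diagonal. The weights $U$ are fixed.

Our results use a quantitative notion of regularity (Definition 2.1).

1. Let $B$ be arbitrary with bounded norm, and let each row of $U$ have at most $d$ small entries. With high probability, every pair of bounded norm whose slack has at least $2d+\delta n$ eigenvalues bounded away from zero is regular with a dimension-free constant (Theorem 3.1). The factor 2 cannot be lowered (Proposition 3.1). The theorem also allows $f$ unbounded eigenvalues in $B$, under two further conditions and with $2(f+1)d$ in place of $2d$.
2. For a class of sign-symmetric random signals with substantially indefinite $K$, and for weights that do not accumulate at zero in any row, all pairs with $0\le\nu\le1$ are regular with high probability (Theorem 3.2). Nothing is assumed about the solution.
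3. Regularity gives dimension-free spectra for two preconditioners of [20] (Theorem 4.1). At the optimum, it gives a dimension-free linear rate for a splitting method (Theorem 5.1).

Strict complementarity is never used. The main step is a small-ball estimate which shows that the slack $S$ is unlikely to nearly annihilate a given vector. It is combined with a net argument of the kind used for random matrices [22].

The number $2d$ has a qualitative antecedent. Lovász, Saks and Schrijver [11] proved that a graph has an orthogonal representation in general position in $\mathbf R^s$ exactly when it is $(n-s)$-connected. A graph in which each vertex has at most $d$ non-neighbours is $(n-2d)$-connected. We do not use their theorem.

Section 2 defines regularity and proves three deterministic lemmas. Section 3 contains the probabilistic results. Sections 4 and 5 treat the preconditioners and the splitting method, and Section 6 concludes.

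## 2 The search direction and regular pairs

The Nesterov–Todd direction is found from a linear system with coefficient matrix

$$\mathcal B=\begin{bmatrix}-(\mathcal H+\mathcal Q)&\mathcal A^T\\ \mathcal A&0\end{bmatrix},\qquad \mathcal H(\Delta)=W^{-1}\Delta W^{-1},\tag{3}$$

where $W\succ0$ satisfies $WSW=X$ at the current iterate [20]. At a $\nu$-pair, $W=X/\sqrt\nu$. The following property will control $\mathcal B$. It is a quantitative relative of the nondegeneracy conditions in [1].

**Definition 2.1.** Let $\kappa\ge1$. A $\nu$-pair $(X,S)$ is *$\kappa$-regular* if, for some orthogonal projector $\Pi$,

$$\max\{\|S\|,\ \|\Pi X\Pi\|,\ \|X-S-K\|,\ 1/\mu(X)\}\le\kappa,\tag{4}$$

$$\|\Delta\|_F^2\le\kappa\big(\|\Delta\|_U^2+\|S^{1/2}\Delta\Pi\|_F^2\big)\quad\text{for all }\Delta\in\mathcal S^n.\tag{5}$$

The projector serves only to accommodate a few large eigenvalues of $X$. The basic case is $\Pi=I$.

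**Lemma 2.1.** *Let $X,S,X',S'\succeq0$ satisfy $XS=\nu I$, $X'S'=\nu'I$ and $\mathrm{diag}(X)=e$. Put $\Delta X=X'-X$, $\Delta S=S'-S$, and*

$$Y=S^{1/2}X'^{1/2}-X^{1/2}S'^{1/2},\qquad h=\sqrt n\,\big|\sqrt{\nu'}-\sqrt\nu\big|.$$

*Then $\Delta X\bullet\Delta S=h^2-\|Y\|_F^2$. Moreover, for every orthogonal projector $\Pi$,*

$$\|S^{1/2}\Delta X\,\Pi\|_F\le\|\Pi X'\Pi\|^{1/2}\|Y\|_F+h,\tag{6}$$

$$\mu(X)^{1/2}\,|\mathrm{diag}(\Delta S)|\le\|S'\|^{1/2}\|Y\|_F+\|S\|^{1/2}h+\|\mathrm{off}(\Delta S)\|_F.\tag{7}$$

**Proof.** We have $X^{1/2}S^{1/2}=\sqrt\nu I$, and likewise for the primed pair. Hence $\|Y\|_F^2=X'\bullet S+X\bullet S'-2n\sqrt{\nu\nu'}$, which gives the first claim. Multiplying out,

$$S^{1/2}\Delta X=YX'^{1/2}+(\sqrt{\nu'}-\sqrt\nu)X^{1/2},\qquad X^{1/2}\Delta S=-YS'^{1/2}+(\sqrt{\nu'}-\sqrt\nu)S^{1/2}.$$

The first identity and $\|X^{1/2}\|_F=\sqrt n$ give (6). Let $D$ be the diagonal part of $\Delta S$. Since $\bar X\preceq X$ and $\bar X\preceq I$,

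$$\mu(X)^{1/2}\|D\|_F\le\|\bar X^{1/2}D\|_F\le\|X^{1/2}\Delta S\|_F+\|\mathrm{off}(\Delta S)\|_F.$$

The second identity now gives (7). ∎

**Lemma 2.2.** *Suppose in addition that $(X,S)$ is a $\nu$-pair for data $K$, and $(X',S')$ is a $\nu'$-pair for data $K+\Delta K$, with the same weights. Put $R=\Delta X-\Delta K$ and $\xi^2=\|R\|_U^2+\|Y\|_F^2$. Then*

$$\xi^2=h^2-\Delta K\bullet\Delta S,\qquad \|\mathrm{off}(\Delta S)\|_F\le\xi\le h+\|\Delta K\|_F.\tag{8}$$

**Proof.** Both $R$ and $\Delta K$ have zero diagonal, and $\mathrm{off}(\Delta S)=U\circ R$. Thus $\Delta X\bullet\Delta S=\|R\|_U^2+\Delta K\bullet\Delta S$, and Lemma 2.1 gives the identity. Since $U_{ij}\le1$, we have $\|U\circ R\|_F\le\xi$. Therefore $\xi^2\le h^2+\|\Delta K\|_F\,\xi$, which gives the last inequality. ∎

Taking $\Delta K=0$ and $h=0$ in (5)–(8) shows that a regular optimal pair is the only optimal pair.

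The next lemma reduces (5), an inequality in dimension $\Theta(n^2)$, to a statement about vectors in $\mathbf R^n$.

**Lemma 2.3.** *Let $\Pi$ be an orthogonal projector of rank $n-f\ge1$, and let $J$ range over the subsets of $\{1,\dots,n\}$ of size $f+1$.*

*(a) There are vectors $c_J\in\mathbf R^J$ with $\Pi=\sum_Jc_Jc_J^T$.*

*(b) Let $0<\tau,\theta\le1\le M$, let $0\preceq S\preceq MI$, and put $N_J=\bigcup_{j\in J}N_j(\tau)$. Suppose that $|Sv|\ge\theta$ and $|\Pi v|\ge1/M$ for every $J$ and every unit vector $v\in\mathbf R^{N_J}$. Then (5) holds with $\kappa=5M^4/(\theta^2\tau)$.*

**Proof.** (a) Let $u_1,\dots,u_f$ be an orthonormal basis of $\ker\Pi$. The Gram determinant of $u_1,\dots,u_f,x$ equals $|\Pi x|^2$. By the Cauchy–Binet formula, it is also the sum of the squared maximal minors of $[u_1,\dots,u_f,x]$. The minor with rows $J$ has the form $c_J^Tx$ with $c_J\in\mathbf R^J$.

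(b) Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ holds the entries with $U_{ij}<\tau$. Then $\|\Delta_2\|_F\le\tau^{-1/2}\|\Delta\|_U$. The vector $\Delta_1c_J$ is supported on $N_J$, and row $i$ of $\Delta_1$ is supported on $N_i(\tau)$. Hence

$$\|S\Delta_1\Pi\|_F^2=\sum_J|S\Delta_1c_J|^2\ge\theta^2\|\Delta_1\Pi\|_F^2\ge(\theta/M)^2\|\Delta_1\|_F^2.$$

Also $\|S\Delta_1\Pi\|_F\le\sqrt M\|S^{1/2}\Delta\Pi\|_F+M\|\Delta_2\|_F$. Together these give

$$\|\Delta\|_F\le\frac{M^2}{\theta\sqrt\tau}\big(\|S^{1/2}\Delta\Pi\|_F+2\|\Delta\|_U\big),$$

and the Cauchy–Schwarz inequality finishes the proof. ∎

## 3 Conditioning in the presence of noise

We use standard facts on nets and Gaussian concentration [22], together with the following estimate. If $w$ is Gaussian in an $\ell$-dimensional space with covariance at least $(\sigma^2/n)I$, then for every ball of radius $\rho$,

$$\mathbb P(w\in\text{ball})\le\big(3n\rho^2/(\ell\sigma^2)\big)^{\ell/2}.\tag{9}$$

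This follows by multiplying the largest value of the density by the volume of the ball.

### 3.1 Part I: arbitrary signals

**Assumption A2.** The matrix $B$ is deterministic. For some $M\ge2$ and integers $d,f\ge0$:

- $1/M\le\sigma\le M$, and each set $N_i=N_i(1/M)$ has at most $d$ elements.
- There is an orthogonal projector $\Pi$ of rank $n-f$ with $\|\Pi B\Pi\|\le M$.
- $|\Pi v|\ge|v|/M$ whenever $v$ is supported on a union of $f+1$ of the sets $N_i$.

For $f=0$, the last two conditions say only that $\|B\|\le M$. For $f>0$, they allow $f$ factors of any size, provided these are not concentrated on such unions. The positions of the small weights are unrestricted, and these weights may be zero.

**Theorem 3.1.** *Let $0<\delta<1$. There is a constant $C=C(f,\delta)$ such that, under Assumptions A1 and A2 and for $n\ge M^C$, the following holds with probability at least $1-e^{-cn}$, where $c>0$ is absolute. For all $\nu\ge0$, every $\nu$-pair that satisfies*

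$$\|X-B\|\le M,\qquad\|S\|\le M,\qquad\mu(X)\ge1/M,\tag{10}$$

$$S\text{ has at least }2(f+1)d+\delta n\text{ eigenvalues in }[1/M,\infty)\tag{11}$$

*is $M^C$-regular.*

When $f=0$, the first condition in (10) already implies $\mu(X)\ge1/(2M)$.

**Proof.** Call a pair *admissible* if it satisfies (10) and (11). Such a pair has $n\nu=X\bullet S\le Mn$, so $\nu\le M$. Put $g=(f+1)d$ and $k=\lceil2g+\delta n\rceil$. We may assume $k\le n$. We shall choose $\theta>0$ later, subject to

$$\eta:=(36M^2)^2\theta\le1,\qquad n^{-1/4}\le\theta/(216M^2),\qquad\sqrt n+1\le\delta n/4.\tag{12}$$

The event $\|G\|\le3$ fails with exponentially small probability.

Fix a unit vector $v$ supported on a union of $f+1$ of the sets $N_i$, and an interval $\mathcal I$ of length $1/n$. Let $\mathcal E(v,\mathcal I)$ be the event that $\|G\|\le3$ and some admissible pair has $\sqrt\nu\in\mathcal I$ and $|Sv|\le\theta$. Steps 1–3 show that

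$$\mathbb P\big(\mathcal E(v,\mathcal I)\big)\le M^{C_1n}\,\theta^{\,g+\delta n/2},\qquad C_1=C_1(f,\delta).\tag{13}$$

*Step 1: isolating part of the noise.* Let

$$L=\{w:\ w\perp v,\ \ w_j=0\text{ whenever }|v_j|>n^{-1/4}\}.$$

Its dimension $\ell$ is at least $n-\sqrt n-1$. For $w\in L$, put $T(w)=\mathrm{off}(wv^T+vw^T)$. Then $\|T(w)\|_F^2=2|w|^2-4|w\circ v|^2$, so

$$|w|\le\|T(w)\|_F\le\sqrt2\,|w|.$$

Decompose $\sigma G=T(\mathbf w)+G^\perp$, with $G^\perp$ orthogonal to $T(L)$. The Gaussian vector $\mathbf w\in L$ is independent of $G^\perp$ and has covariance at least $(\sigma^2/n)I$. By (9), it lies in a given ball of radius $\rho$ with probability at most $(3M\rho)^\ell$. If $\|G\|\le3$, then

$$|\mathbf w|^2\le\|T(\mathbf w)\|_F^2=2\sigma\,\mathbf w^TGv\le6M|\mathbf w|.$$

Condition on $G^\perp$, and let $\mathcal W$ be the set of values of $\mathbf w$ for which $\mathcal E(v,\mathcal I)$ occurs. It has diameter at most $12M$.

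*Step 2: near each of its points, $\mathcal W$ is close to a few subspaces.* Fix $w_0\in\mathcal W$ and a corresponding pair $(X,S)$. Let $P$ project onto $k$ leading eigenvectors of $S$. In the notation of Lemma 2.3 with $\tau=1/M$, put

$$V_J=\ker P+\mathbf R^{N_J},\qquad\dim V_J\le r:=n-k+g.$$

We claim that if $\theta\le\rho\le12M$, $|w|\le\rho$ and $w_0+w\in\mathcal W$, then

$$\min_J\mathrm{dist}(w,V_J)\le9M^2\sqrt{\theta\rho}.\tag{14}$$

Let $(X',S')$ correspond to $w_0+w$. Apply Lemma 2.2 with $\Delta K=T(w)$ and $h\le n^{-1/2}$. By (7) and (8),

$$|\mathrm{diag}(\Delta S)|\le3M(h+\sqrt2\rho)\le54M^2.$$

Both slacks nearly annihilate $v$, so $|\Delta S\,v|\le2\theta$. Using (12),

$$\xi^2=h^2-2w^T\Delta S\,v+2\sum_jw_jv_j\Delta S_{jj}\le\frac1n+4\theta\rho+108M^2n^{-1/4}\rho\le5\theta\rho.$$

Split $R=R_1+R_2$, where $R_1$ holds the entries with $U_{ij}<1/M$. Then

$$wv^T+R_1=\Delta X-R_2-vw^T+2\,\mathrm{Diag}(w\circ v).$$

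Multiply by $P$ on the left and by $\Pi$ on the right. By (6) and $P\preceq MS$, we have $\|P\Delta X\Pi\|_F\le\sqrt2M\xi+\sqrt Mh$. Also $\|R_2\|_F\le\sqrt M\xi$ and $|Pv|\le M\theta$. Therefore

$$\|P(wv^T+R_1)\Pi\|_F\le(\sqrt2+1)M\xi+\sqrt Mh+M\theta\rho+2n^{-1/4}\rho\le9M\sqrt{\theta\rho}.$$

On the other hand, $R_1c_J\in\mathbf R^{N_J}$, so Lemma 2.3(a) gives

$$\|P(wv^T+R_1)\Pi\|_F^2=\sum_J\big|P\big((v^Tc_J)w+R_1c_J\big)\big|^2\ge|\Pi v|^2\min_J\mathrm{dist}(w,V_J)^2.$$

Since $|\Pi v|\ge1/M$, claim (14) follows.

*Step 3: covering $\mathcal W$.* A single use of (14) would give only half the exponent in (13). We therefore apply it at several scales.

Let $\eta\le\rho\le12M$ and $\rho'=\sqrt{\eta\rho}$, so that the right side of (14) is $\rho'/4$. In each $V_J$, take a $\rho'/4$-net of the ball of radius $\rho$. By (14), the part of $\mathcal W$ within distance $\rho$ of $w_0$ is covered by at most $n^{f+1}(9\rho/\rho')^r$ balls of radius $\rho'/2$. The same number of balls of radius $\rho'$ with centres in $\mathcal W$ therefore also suffices.

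Start from $\rho_0=12M$ and repeat this $t=\lceil\log_2(4/\delta)\rceil$ times. The final radius satisfies $\rho_t/\rho_0=(\eta/\rho_0)^{1-2^{-t}}$. The number of balls is at most $n^{t(f+1)}9^{tn}(\rho_0/\rho_t)^r$. By Step 1,

$$\mathbb P(\mathbf w\in\mathcal W)\le n^{t(f+1)}\,9^{tn}\,(36M^2)^n\,(\rho_t/\rho_0)^{\ell-r}.$$

Here $g+3\delta n/4\le\ell-r\le n$, so $(1-2^{-t})(\ell-r)\ge g+\delta n/2$. This proves (13).

*Step 4: the union bound.* For each $J$, take a $\theta/(2M)$-net of the unit sphere of $\mathbf R^{N_J}$ with at most $(5M/\theta)^g$ points. Cover $[0,\sqrt M]$ by at most $2Mn$ intervals $\mathcal I$. By (13), the union of the resulting events has probability at most $M^{C_2n}\theta^{\delta n/2}$, where $C_2=C_2(f,\delta)$.

Choose $\theta=M^{-C_3}$, with $C_3=C_3(f,\delta)$ so large that this probability is at most $e^{-n}$ and $\eta\le1$. The remaining conditions in (12) hold for $n\ge M^C$.

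Outside the exceptional events, every admissible pair satisfies $|Sv|\ge\theta/2$ for all $J$ and all unit $v\in\mathbf R^{N_J}$. Lemma 2.3(b) gives (5). Finally, (4) follows from (10), since $\|\Pi X\Pi\|\le2M$ and $\|X-S-K\|\le5M$. ∎

### 3.2 Part II: random signals

Conditions (10) and (11) refer to the solution. We now give a model in which hypotheses on the data suffice.

**Assumption A3.** For some $\gamma\ge1$, we have $1/\gamma\le\sigma\le\gamma$, and $B$ is random with the following properties.

(a) $DBD$ has the same law as $B$ for every diagonal sign matrix $D$.

(b) $\mathbb P(|\psi(B)-\mathbb E\psi(B)|>t)\le2e^{-nt^2/\gamma^2}$ for all $t>0$ and every real function $\psi$ that is 1-Lipschitz in the Frobenius norm.

(c) $\mathbb E\|K_-\|_F\ge\sqrt n/\gamma$.

**Example 1.** Let $B=I+\mathrm{off}(O\Lambda O^T)$, where $O$ is Haar orthogonal and $\Lambda$ is any diagonal matrix of bounded norm. Then (a) is clear, and (b) follows from concentration on $SO(n)$ [12]. Condition (c) says that $K$ is substantially indefinite. For $B=I$ and large $n$, it holds for every fixed $\sigma>1/2$, by the semicircle law. This example idealizes the test problems of [5, 20]: we keep $\sigma$ fixed, and we reset the diagonal directly rather than by plane rotations.

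**Theorem 3.2.** *Let $\varphi:(0,1]\to[0,1]$ satisfy $\varphi(t)\to0$ as $t\to0$. There are positive constants $p,\kappa,c,n_0$, depending only on $\gamma$ and $\varphi$, with the following property. Suppose that Assumptions A1 and A3 hold, that $n\ge n_0$, and that*

$$\#N_i(t)\le(\varphi(t)+p)\,n\qquad\text{for all $i$ and all }t\in(0,1].\tag{15}$$

*Then, with probability at least $1-e^{-cn}$, all $\nu$-pairs with $0\le\nu\le1$ are $\kappa$-regular with $\Pi=I$.*

**Remark 3.1.** Suppose the weights above the diagonal are drawn independently of each other and of $K$, from any fixed law on $(0,1]$. Take $\varphi(t)=\mathbb P(U_{12}<t)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, (15) holds with $p/2$ in place of $p$, except with exponentially small probability. Hence the theorem applies, even after up to $pn/2$ weights per row are set to zero independently of $K$. The weight law in [20] is included, although the condition number of $\mathcal Q$ then tends to infinity.

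**Lemma 3.1.** *Suppose that A1 and A3(b) hold and $\sigma\le\gamma$. Let $A(K)\in\mathcal S^n$ be $\lambda$-Lipschitz in the Frobenius norm, let $A^0=A-\mathbb EA$, and let $0<\rho\le1$. There is $C_0=C_0(\gamma)\ge1$ such that:*

*(a) For a fixed set $N$ of at most $\rho n$ indices, $\|A^0_N\|\le C_0\lambda\sqrt\rho$ with probability at least $1-4e^{-\rho n}$.*

*(b) For a fixed set $\Omega$ of at most $\rho n^2$ positions, with probability at least $1-4e^{-n}$,*

$$\max_{x,y\in\{\pm1\}^n}\ \sum_{(i,j)\in\Omega}A^0_{ij}x_iy_j\le C_0\lambda n\sqrt\rho .$$

*If $A$ has zero diagonal, $A(DKD)=DA(K)D$ for all diagonal sign matrices $D$, and A3(a) holds, then $\mathbb EA=0$.*

**Proof.** Condition on $B$, apply Gaussian concentration, and then apply A3(b) to the conditional mean. This shows that a 1-Lipschitz function of $K$ deviates from its mean by more than $t$ with probability at most $4e^{-nt^2/C}$, where $C=C(\gamma)$.

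For (a), apply this to $v^TAv$ on a $1/4$-net of at most $9^{\rho n}$ unit vectors. For (b), apply it to each of the $4^n$ sums, which are $\lambda n\sqrt\rho$-Lipschitz. The last claim follows by changing the sign of one coordinate. ∎

**Proof of Theorem 3.2.** We shall choose constants $\rho_0,\rho_1,\rho_2\in(0,1]$ in this order. After choosing $\rho_j$, we pick $t_j$ with $\varphi(t_j)\le\rho_j/2$. None of these choices depends on $p$. At the end we put $p=\min_j\rho_j/2$, so that $\#N_i(t_j)\le\rho_jn$.

In Steps 1–5 we fix $\nu\in(0,1]$. By uniqueness, replacing $K$ by $DKD$ replaces $(X,S)$ by $(DXD,DSD)$. An event is called *likely* if its failure probability is exponentially small in $n$, uniformly in $\nu$.

*Step 1: $S$ is bounded.* The maps $K-I$, $\mathrm{off}(K_-)$ and $\mathrm{off}(S)$ are 1-Lipschitz, the last by (8). All three have mean zero. The equation $(SX)_{ii}=\nu$ gives

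$$S_{ii}=\nu+\sum_{j\ne i}U_{ij}(K_{ij}-X_{ij})X_{ij}\le\nu+\|K\|^2/4.\tag{16}$$

By Lemma 3.1(a) with $\rho=1$, it is likely that $\|K\|,\|S\|\le M_1$, where $M_1=M_1(\gamma)\ge1$.

*Step 2: $S$ has many eigenvalues bounded away from zero.* By A3(c) and concentration, it is likely that $\|K_-\|_F\ge\sqrt n/(2\gamma)$. Let $A$ be the part of $K_-$ on the positions where $U_{ij}<t_0$. Since $K_-\bullet X\ge0$,

$$\|K_-\|_F^2\le K_-\bullet(X-K)\le t_0^{-1}\|K_-\|_F\|S\|_F+A\bullet(X-K_++K_-).$$

The matrices $X,K_+,K_-$ are positive semidefinite, with diagonal entries at most $M_1$. By Grothendieck's inequality [22] and Lemma 3.1(b), it is likely that the last term is at most $6M_1C_0n\sqrt{\rho_0}$. Choose $\rho_0$ so that this is at most $n/(8\gamma^2)$. Then $\|S\|_F\ge t_0\sqrt n/(4\gamma)$.

Since $\|S\|\le M_1$, there is a constant $\alpha\in(0,1)$ such that $S$ has at least $\alpha n$ eigenvalues in $[\alpha,\infty)$.

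*Step 3: every diagonal entry of $S$ is bounded below.* Put $\rho_1=\alpha/4$ and fix $i$. Condition on $B$ and on the entries of $G$ outside row and column $i$. Let $\mathcal W$ be the set of values of $\sigma Ge_i$ for which the conclusions of Steps 1 and 2 hold and $|Se_i|\le\theta$. Here $e_i$ is the $i$th unit vector.

Fix one point of $\mathcal W$, with pair $(X,S)$, and let $P$ be the spectral projector of $S$ for $[\alpha,\infty)$. Any other point of $\mathcal W$ differs from it by a vector $w$ with $|w|\le2M_1$, and then $\Delta K=we_i^T+e_iw^T$. By (8), $\xi^2\le8M_1\theta$.

Apply (6) with the projector $e_ie_i^T$. Since $X'_{ii}=1$, we get $|S^{1/2}\Delta Xe_i|\le\xi$; no bound on $\|X'\|$ is needed. As $w=\Delta Xe_i-Re_i$,

$$\mathrm{dist}(w,V)\le(\alpha^{-1/2}+t_1^{-1/2})\,\xi,\qquad V=\ker P+\mathbf R^{N_i(t_1)\cup\{i\}}.$$

For large $n$, the space $V^\perp$ has dimension at least $\alpha n/2$. The projection of $\sigma Ge_i$ onto it has covariance $(\sigma^2/n)I$. By (9), $\mathcal W$ has probability at most $e^{-n}$ if $\theta$ is a sufficiently small constant. It is therefore likely that, for all $i$,

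$$S_{ii}\ge|Se_i|^2/M_1\ge c_1:=\theta^2/M_1.$$

*Step 4: inequality (5).* Put $\rho_2=(c_1/(2C_0))^2$, and apply Lemma 3.1(a) to $\mathrm{off}(S)$. It is likely that $S_N\succeq(c_1/2)I$ for each of the sets $N=N_i(t_2)$. Lemma 2.3 with $f=0$ then gives (5) with $\Pi=I$ and a constant $\kappa_1$.

*Step 5: $X$ is bounded.* For $m\ge1$, let $\mathcal G_m$ be the set of data for which $\|X\|\le m$ and (5) holds with $\Pi=I$ and constant $\kappa_1$. This set is invariant under sign changes. For two points of $\mathcal G_m$, (6) and (8) give

$$\|\Delta X\|_U\le2\|\Delta K\|_F,\qquad\|S^{1/2}\Delta X\|_F\le\sqrt m\,\|\Delta K\|_F.$$

Thus $X-I$ is $\sqrt{5\kappa_1m}$-Lipschitz on $\mathcal G_m$.

By Kirszbraun's theorem, it extends to a map $A$ on all data, with the same Lipschitz constant and with values of zero diagonal. Replace $A(K)$ by the average of $DA(DKD)D$ over all sign matrices $D$. This preserves the values on $\mathcal G_m$ and makes the mean zero. Lemma 3.1(a) gives

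$$\mathbb P\big(K\in\mathcal G_m,\ \|X\|>1+C_0\sqrt{5\kappa_1m}\,\big)\le4e^{-n}.$$

For $m$ above a constant, the threshold here is at most $m/2$. We always have $\|X\|\le n$. Summing over the powers of two up to $2n$ shows that $\|X\|$ is likely to be bounded by a constant. Hence (4) holds as well.

*Step 6: all values of $\nu$.* By a union bound, it is likely that the preceding conclusions hold for all $\sqrt\nu\in\{j/n^2:1\le j\le n^2\}$.

Let $(X',S')$ be any $\nu'$-pair with $0\le\nu'\le1$, and compare it with a nearest grid pair $(X,S)$. Then $\xi=h\le n^{-3/2}$ and $\|X'\|\le n$. Inequality (16) holds for every pair and gives $\|S'\|\le\mathrm{tr}\,S'=O(n)$. Now (5)–(8) yield $\|\Delta X\|_F+\|\Delta S\|_F=O(1/n)$. So (4) and (5) hold for $(X',S')$ with a larger constant. ∎

### 3.3 Part III: the factor 2

For $f=0$, the threshold in (11) is sharp at every density of small weights.

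**Proposition 3.1.** *Let $0<p\le1/2$ and $0<\eta<1$. There is $M$ such that, for all large $n$, some data satisfying A1 and A2 with $f=0$ and $d=pn-O(1)$ have the following properties with probability tending to one. Every optimal pair satisfies (10), and its slack has at least $(2-\eta)d$ eigenvalues in $[1,\infty)$. However, (1) has more than one solution, so no optimal pair is regular.*

**Proof.** Fix an integer $b\ge3/\eta$, and let $d$ be the largest multiple of $b$ not exceeding $pn$. Partition the indices into sets $I_0,I_1,I_2$, where $I_1$ and $I_2$ have size $d$. Let $U$ be zero between $I_1$ and $I_2$, and one elsewhere.

Let $B$ be block diagonal. It equals the identity on $I_0$, and it consists of $b\times b$ blocks $2ee^T-I$ on $I_1$ and on $I_2$. For the data $B$, an optimal pair $(X^0,S^0)$ is given by $(I,0)$ on $I_0$ and by $(ee^T,\,bI-ee^T)$ on each $b\times b$ block.

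Let $\sigma\le1$. By (8), $\mathrm{off}(S)$ is a well-defined 1-Lipschitz function of $K$. Sign changes that are constant on the blocks preserve the law of $K$. Hence $\mathbb E\,\mathrm{off}(S)$ is block diagonal, and its entries are bounded by (16). Lemma 3.1(a) and (16) show that, with probability tending to one, $\|K\|$ and $\|S\|$ are bounded in terms of $b$ alone.

On each set $I_0\cup I_j$, $j=1,2$, we have $X=K+\mathrm{off}(S)$. Since $X\succeq0$, it follows that $\|X\|$ is bounded too. By (7) and (8), both $\|S-S^0\|_F^2$ and $\|(X-X^0)_{I_0\cup I_j}\|_F^2$ are at most $C(b)\sigma^2n$. Choose $\sigma$ so that this is at most $d/(2b)$, and then choose $M$ large.

By the Hoffman–Wielandt inequality, $S$ has at least $(2-3/b)d$ eigenvalues in $[1,\infty)$. By the same inequality, each $X_{I_0\cup I_j}$ has rank greater than $\#I_0$.

Write $X$ as a Gram matrix, and let $H$ be the span of the vectors indexed by $I_0$. Each of $I_1$ and $I_2$ indexes a vector outside $H$. Apply to the vectors indexed by $I_1$ an orthogonal map that fixes $H$ pointwise. This changes only entries of weight zero, and a suitable map changes at least one of them. ∎

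## 4 Preconditioners for the augmented matrix

Let $\widehat{\mathcal K}$ be a self-adjoint operator with

$$\tfrac12(\mathcal H+I)\preceq\widehat{\mathcal K}\preceq\mathcal H+I,\tag{17}$$

and consider

$$\Phi=\begin{bmatrix}\widehat{\mathcal K}&0\\0&I\end{bmatrix},\qquad\Psi=\begin{bmatrix}-\widehat{\mathcal K}&\mathcal A^T\\ \mathcal A&0\end{bmatrix}.$$

These include the preconditioners $\Phi_+$ and $\Psi$ of [20], with the blocks in equation (37) there and the eigenvalues of $W^{-1}$ split at 1. Indeed, that choice adds $\|\mathcal Q\|=1$ to each eigenvalue of $\mathcal H$, except on a block where $\mathcal H\succeq I$. After one eigenvalue decomposition, applying $\Phi^{-1}$ takes four $n\times n$ matrix products.

**Theorem 4.1.** *Let $(X,S)$ be a $\kappa$-regular $\nu$-pair with $\nu>0$. Let the matrix $W$ in (3) satisfy $\beta^{-1}X\preceq\sqrt\nu\,W\preceq\beta X$, and put $a=1/(2\beta^2\kappa^2)$. Then every eigenvalue $\lambda$ of $\Phi^{-1}\mathcal B$ satisfies $a/3\le|\lambda|\le3$. Every eigenvalue of $\Psi^{-1}\mathcal B$ lies in $[a,2]$.*

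**Proof.** Let $\mathcal H_\nu$ correspond to $W=X/\sqrt\nu$, so that $\beta^{-2}\mathcal H_\nu\preceq\mathcal H\preceq\beta^2\mathcal H_\nu$. From $\|\Pi X\Pi\|\le\kappa$ we get $\Pi\preceq\kappa X^{-1}$. Hence

$$\Delta\bullet\mathcal H_\nu(\Delta)=\mathrm{tr}(\Delta S\Delta X^{-1})\ge\kappa^{-1}\|S^{1/2}\Delta\Pi\|_F^2.$$

By (5), $\mathcal H+\mathcal Q\succeq2aI$. Together with $\mathcal H+\mathcal Q\succeq\mathcal H$ and (17), this gives

$$a\widehat{\mathcal K}\preceq\mathcal H+\mathcal Q\preceq2\widehat{\mathcal K}.\tag{18}$$

Let $x_i$ and $s_i$ be the eigenvalues of $X$ and $S$ in a common eigenbasis. In this basis, $(\mathcal H_\nu+I)^{-1}$ multiplies entry $(i,j)$ by

$$\frac{x_j}{x_j+s_i}\ge\frac{\min(x_j,1)}{2\kappa}.$$

For a diagonal matrix $D$, it follows that

$$D\bullet(\mathcal H_\nu+I)^{-1}(D)\ge\frac{\mathrm{tr}(D\bar XD)}{2\kappa}\ge\frac{\|D\|_F^2}{2\kappa^2}.$$

Consequently,

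$$aI\preceq\mathcal A\widehat{\mathcal K}^{-1}\mathcal A^T\preceq2I.\tag{19}$$

We now use the bounds of Rusten and Winther [15] for a symmetric saddle point matrix with zero $(2,2)$ block. Suppose its leading block has eigenvalues in $[a,2]$, and its constraint block has full row rank with squared singular values in $[a,2]$. Then its spectrum lies in

$$[-\sqrt2,\ 1-\sqrt{1+a}\,]\cup[a,\ 1+\sqrt3\,].$$

By (18) and (19), this applies to $-\Phi^{-1/2}\mathcal B\Phi^{-1/2}$ and proves the first claim.

By [8], each eigenvalue of $\Psi^{-1}\mathcal B$ is either 1 or an eigenvalue of the pencil $(\mathcal H+\mathcal Q,\widehat{\mathcal K})$ restricted to $\ker\mathcal A$. The second claim follows from (18). ∎

Thus MINRES with the preconditioner $\Phi$ reduces the preconditioned residual by a factor $\epsilon$ in $O(\beta^2\kappa^2\log(1/\epsilon))$ steps. Each step costs $O(n^3)$ operations.

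**Remark 4.1.** The value $\beta=2$ covers the usual narrow neighbourhood of the central path. Let $X',S'\succ0$ satisfy the linear equations in (2), and suppose that $E=\nu^{-1}X'^{1/2}S'X'^{1/2}-I$ has $\|E\|_F\le1/4$. Put $A=X'^{-1/2}XX'^{-1/2}$ and $r=\|A-I\|_F$. The inequality $\Delta X\bullet\Delta S\ge0$ reads

$$\mathrm{tr}\big((I-A)^2A^{-1}\big)\le(I-A)\bullet E.$$

Hence $r^2/(1+r)\le r/4$, so $r\le1/3$. The scaling matrix of $(X',S')$ is $\nu^{-1/2}X'^{1/2}(I+E)^{-1/2}X'^{1/2}$, which is therefore within a factor 2 of $X/\sqrt\nu$.

## 5 A splitting method with a dimension-free rate

Theorem 4.1 bounds the work in one interior-point iteration. Regularity at the optimum also bounds the total work of a simpler method.

Put $\Gamma_{ij}=U_{ij}/(1+U_{ij})$ for $i\ne j$, and $\Gamma_{ii}=1$. Let $\Gamma'=ee^T-\Gamma$, and define

$$F(Z)=\Gamma\circ(Z_+-K)-\Gamma'\circ Z_-.$$

Then $F(Z)=0$ exactly when $(Z_+,Z_-)$ is an optimal pair. The map $Z\mapsto Z-F(Z)$ is the Douglas–Rachford step [10] for (1). We follow it by the Frobenius projection $\mathcal P$ onto $\{Z:\|Z-K\|\le\kappa\}$:

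$$Z^0=K,\qquad Z^{t+1}=\mathcal P\big(Z^t-F(Z^t)\big).\tag{20}$$

One step requires two eigenvalue decompositions. Any upper bound on the regularity constant can serve as $\kappa$.

**Theorem 5.1.** *Let $(X,S)$ be a $\kappa$-regular optimal pair, and put $Z^*=X-S$. Then*

$$\|Z^{t+1}-Z^*\|_F^2\le\Big(1-\frac1{64\kappa^2}\Big)\|Z^t-Z^*\|_F^2.$$

*In particular, $\|Z^t_+-X\|_F\le\epsilon\|X\|_F$ once $t\ge128\kappa^2\log(\kappa/\epsilon)$.*

**Proof.** Write $Z=Z^t$ and $F=F(Z)$. Apply Lemma 2.1 with $(X',S')=(Z_+,Z_-)$ and $h=0$. Put

$$\Delta Z=\Delta X-\Delta S,\qquad\Sigma=\Delta X+\Delta S,\qquad q=\sum_{i,j}\Gamma_{ij}\Gamma'_{ij}\Sigma_{ij}^2.$$

Since $F=\Gamma\circ\Delta X-\Gamma'\circ\Delta S$, we have

$$\Delta X=F+\Gamma'\circ\Sigma,\qquad\Delta S=\Gamma\circ\Sigma-F,\qquad2F-\Delta Z=(\Gamma-\Gamma')\circ\Sigma.\tag{21}$$

Also $\|\Sigma\|_F^2=\|\Delta Z\|_F^2-4\|Y\|_F^2$. Taking squared norms in the last identity of (21) gives

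$$F\bullet\Delta Z=\|F\|_F^2+\|Y\|_F^2+q=:\zeta^2.$$

Therefore

$$\|\Delta Z-F\|_F^2\le\|\Delta Z\|_F^2-\zeta^2.\tag{22}$$

It remains to bound $\|\Delta Z\|_F$ by a multiple of $\zeta$. Since $\|\Delta Z\|\le2\kappa$, we have $\|S'\|\le3\kappa$. Also $X'\preceq X+5\kappa I$, so $\|\Pi X'\Pi\|\le6\kappa$.

Off the diagonal, $U_{ij}\Gamma'_{ij}=\Gamma_{ij}\le\Gamma'_{ij}$. Thus (21) shows that both $\|\Delta X\|_U$ and $\|\mathrm{off}(\Delta S)\|_F$ are at most $\|F\|_F+\sqrt q\le\sqrt2\,\zeta$. By (5)–(7),

$$\|\Delta X\|_F\le\sqrt8\,\kappa\zeta,\qquad|\mathrm{diag}(\Delta S)|\le(\sqrt3+\sqrt2)\,\kappa\zeta.$$

Hence $\|\Delta Z\|_F\le8\kappa\zeta$. The projection $\mathcal P$ is nonexpansive and fixes $Z^*$, so (22) gives the contraction.

The last claim follows because $\|Z^0-Z^*\|_F\le\kappa\sqrt n\le\kappa\|X\|_F$ and the map $Z\mapsto Z_+$ is nonexpansive. ∎

## 6 Conclusion

Under the hypotheses of Theorem 3.2, problem (1) can be solved with high probability using $O(\log(1/\epsilon))$ eigenvalue decompositions, even when $\mathcal Q$ is singular. Each Newton equation near the central path, for $\nu\le1$, needs a bounded number of preconditioned Krylov steps per digit. This establishes, for an idealized form of the test problems in [20], the independence of dimension seen in those experiments. For arbitrary signals, Theorem 3.1 gives the same conclusions at pairs satisfying (10) and (11), and its rank threshold is sharp when $f=0$.

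The results have several limits. For arbitrary signals, (10) and (11) are assumed rather than derived from the data. Our constants are large and do not predict the observed step counts. We have not treated additional linear constraints, a few weights much larger than all the others, or the indefinite and Kronecker variants of the preconditioners that were timed in [20]. Whether the number of outer predictor-corrector iterations is also independent of $n$ in this model remains open.
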